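\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\vc}{vec}

\title{A Short Proof of the Recursive Solution of\\ Analytic Nonlinear Optimal Regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of the main theorem of Sadegh and Almubarak on optimal regulators for analytic control affine systems with positive definite costs. The theorem states that their recursion produces the exact Taylor coefficients of the value function and that these have the required symmetry. It also states that the work is polynomial in the order for fixed state and input dimensions, and that after a linear change of coordinates the linear systems have uniformly bounded condition numbers. As in the original proof, the Riccati equation of the linearized problem must have a stabilizing solution. The simplification comes from checking the tensor identities on powers of a single vector, where each takes one line. The resulting bound also yields local convergence of the series by an elementary induction, so that no stable manifold theorem or existence theorem for the nonlinear regulator has to be quoted.
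\end{abstract}

\section{Introduction}\label{sec:intro}

The optimal feedback for an infinite horizon regulator is determined by the Hamilton--Jacobi--Bellman (HJB) equation. For analytic data this equation can be solved near an equilibrium one degree at a time. The quadratic part is an algebraic Riccati equation (ARE), and every later part is a linear equation. The method is due to \citet{albrekht}, and \citet{lukes} established the local existence and optimality of the resulting feedback. An account is given by \citet{kah}.

Much of the later work concerns the linear equations. \citet{bkp} treat them as generalized Lyapunov equations for multilinear forms. \citet{bz} and \citet{ck24,ck26} write them as Kronecker sums, which are invertible because their eigenvalues are sums of stable eigenvalues. In the latter two papers symmetry is imposed in a separate step. This formulation has $n^d$ unknowns at degree $d$ for $n$ states, and is intended for large $n$ and small $d$. For scalar systems, \citet{esm} collect all degrees into one infinite Riccati equation.

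\citet{sa} addressed the opposite regime, in which $n$ is fixed and the degree is large. They use a weighted monomial basis without repetitions. Their main result, Theorem 3.5 of that paper, asserts exactness, symmetry, polynomial complexity and uniform conditioning of the recursion. We know of no other proof of all four assertions. Its longest step characterizes the symmetric coefficients by finding the joint range of an auxiliary family of matrices and passing to orthogonal complements. The linear systems are then estimated in transformed coordinates, and their invertibility is transferred back. Analyticity of the value function is quoted from Lukes.

In this paper, the range computation is replaced by one observation: the identities needed are linear in the coefficient vector, so it is enough to check them on the powers $y^{k+1}$ of a vector $y$. This shows at once that the reduction matrix of the algorithm is an isometric gradient map, and that the matrix to be inverted is differentiation along the linear closed loop. Symmetry then needs no further argument. Invertibility holds directly in any coordinates, and the bound on the inverse is one use of the Cauchy--Schwarz inequality. No eigenvalue computation for Kronecker sums or symmetrization is involved.

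The ingredients are classical. Testing on powers of linear forms is a standard device for the Fischer--Bombieri inner product; see \citet{reznick} and \citet{bd}. The linearization of the HJB equation is Al'brekht's, and the invertibility argument goes back to Lyapunov. The algorithms, the coordinate change and the constant in the bound are those of \citet{sa}. Our convergence argument is a form of Cauchy's method of majorants. The contribution is the shorter route through these ingredients.

Section~\ref{sec:problem} states the problem and the existence theorem. Section~\ref{sec:main} contains the algorithms and the main theorem. With Appendices A and B, it is the complete replacement for the original proof. Section~\ref{sec:conv} is an addition that proves the existence theorem instead of quoting it. Section~\ref{sec:ex} shows the limits of the statement by examples, and Section~\ref{sec:concl} concludes. The lemmas and the proposition are proved in Appendices A--D.

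\section{Problem Statement}\label{sec:problem}

For $x\in\RR^n$ and $u\in\RR^m$, consider the system and value function
\begin{equation}\label{eq:problem}
\dot x=f(x)+g(x)u,\qquad
V^*(x(0))=\inf_{u}\int_0^\infty \big(Q(x)+R(u)\big)\,dt .
\end{equation}
The infimum is over inputs in $L_2(0,\infty)$ whose trajectories exist for all $t\ge0$. Vector norms are Euclidean and matrix norms are spectral. The functions $f,g,Q,R$ are analytic near the origin and satisfy the following assumptions.
\begin{description}
\item[A$_1$] $f$ and $g$ are $C^2$, $f(0)=0$, and the pair $F_1=Df(0)$, $G_0=g(0)$ is stabilizable.
\item[A$_2$] $Q$ is positive definite on $\RR^n$. Its Hessian at the origin is $Q_1\ge0$.
\item[A$_3$] $R$ is differentiable, even and positive definite on $\RR^m$. Its Hessian at the origin is $R_1>0$, and $\rho=\nabla R$ has an inverse $\phi$.
\item[A$_4$] With $B=G_0R_1^{-1}G_0^T$, the ARE
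\begin{equation}\label{eq:are}
F_1^TP_1+P_1F_1+Q_1-P_1BP_1=0
\end{equation}
has a symmetric solution $P_1$ for which $F_c=F_1-BP_1$ is Hurwitz.
\end{description}

\noindent\textbf{Remark.} A$_1$--A$_3$ are the hypotheses of \citet{sa}, less a growth bound that we do not need. A$_4$ follows from them if $Q_1>0$, or more generally if $(F_1,Q_1)$ is detectable. It is not listed in that paper, but it is used in Appendix D there, and Algorithm~\ref{alg:two} below cannot be executed without it. Section~\ref{sec:a4} shows that it cannot be dropped.

\subsection{The HJB Equation and Its Local Solution}

Put $\Psi(v)=v^T\phi(v)-R(\phi(v))$. By the inverse function theorem, $\phi$ and $\Psi$ are analytic near $0$ and $\phi(v)=R_1^{-1}v+O(\|v\|^2)$. Differentiation gives $\nabla\Psi=\phi$. For a vector field or formal series $h$ with $h(0)=0$, define the HJB residual
\[
\HH(h)=h^Tf-\Psi(g^Th)+Q .
\]

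\begin{theorem}\label{thm:exist}
Under A$_1$--A$_4$, on some neighborhood of the origin, $V^*$ is analytic, $V^*(x)=\frac12x^TP_1x+O(\|x\|^3)$, and $\HH(\nabla V^*)=0$. For initial states near the origin the feedback $u^*=-\phi(g^T\nabla V^*)$ is optimal.
\end{theorem}

This is the classical result of Al'brekht and Lukes, on which the original proof also rests. We prove it under A$_1$--A$_4$ in Section~\ref{sec:conv}.

\section{The Nonlinear Regulator Recursion}\label{sec:main}

\subsection{Tensor Coefficients as Gradients}

Let $x^k$ be the vector of the $m_k=\binom{n+k-1}{k}$ weighted monomials
\[
\sqrt{\frac{k!}{k_1!\cdots k_n!}}\;x_1^{k_1}\cdots x_n^{k_n},\qquad k_1+\dots+k_n=k .
\]
The multinomial theorem reads
\begin{equation}\label{eq:kernel}
(x^k)^Ty^k=(x^Ty)^k .
\end{equation}
A scalar power series is written $s=\sum_k[s]_k^Tx^k$. Each entry of $x^i\otimes x^j$ is a multiple of one entry of $x^{i+j}$, so there is a unique matrix $K_{i,j}$ with $x^i\otimes x^j=K_{i,j}^Tx^{i+j}$. Set
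\[
K_k=K_{k,1},\qquad M_k=K_k(I_{m_k}\otimes F_c^T)K_k^T .
\]
The next lemma identifies these two matrices.

\begin{lemma}\label{lem:grad}
For all $i,j$ we have $K_{i,j}K_{i,j}^T=I$. Given $p\in\RR^{m_{k+1}}$, define $W_p(x)=p^Tx^{k+1}/(k+1)$, and define $P\in\RR^{n\times m_k}$ by $\vc P=K_k^Tp$. Then
\begin{equation}\label{eq:grad}
\nabla W_p(x)=Px^k,\qquad (M_kp)^Tx^{k+1}=(F_cx)^T\nabla W_p(x).
\end{equation}
\end{lemma}

\subsection{The Algorithms and the Main Theorem}

The two algorithms of \citet{sa} take the following form in this notation. Equation \eqref{eq:rec} is their equation (14).

\begin{algorithm}\label{alg:one}
The input is an order $\bar k$ and the Taylor coefficients of $f,g,Q,\Psi$ through degree $\bar k+1$. Take $P_1$ from A$_4$. For $k=2,\dots,\bar k$, put $h_k=\sum_{j<k}P_jx^j$ and solve
\begin{equation}\label{eq:rec}
M_kp_k=-[\HH(h_k)]_{k+1},\qquad \vc P_k=K_k^Tp_k .
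\end{equation}
Return the matrices $P_k$ and the controller $-\phi(g^Th_{\bar k+1})$.
\end{algorithm}

\begin{algorithm}\label{alg:two}
If $F_c+F_c^T<0$ and $\alpha=2/\lambda_{\min}(-F_c-F_c^T)$ is below a chosen threshold, run Algorithm~\ref{alg:one}. Otherwise solve $F_c^TP_c+P_cF_c=-I$ for $P_c>0$ and put $T=\sqrt{P_c}$. Then run Algorithm~\ref{alg:one} in the coordinates $z=Tx$, that is, on $Tf(T^{-1}z)$, $Tg(T^{-1}z)$, $Q(T^{-1}z)$ and $\Psi$.
\end{algorithm}

\begin{lemma}\label{lem:inv}
If $F_c$ is Hurwitz, then every $M_k$ is invertible and $\|M_k\|\le\|F_c\|$. If $F_c+F_c^T<0$, then also $\|M_k^{-1}\|\le\alpha$.
\end{lemma}

We can now prove Theorem 3.5 of \citet{sa}. The output of each algorithm is understood in the coordinates in which it runs.

\begin{theorem}\label{thm:main}
Under A$_1$--A$_4$, both algorithms are well defined for every $\bar k$ and have the following properties.
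\begin{enumerate}
\item[(i)] \emph{Exactness.} The computed $P_k$ are the coefficients in $V^*(x)=\sum_{k\ge1}x^TP_kx^k/(k+1)$, and $\HH(h_{\bar k+1})=O(\|x\|^{\bar k+2})$.
\item[(ii)] \emph{Symmetry.} $P_kx^k$ is the gradient of $x^TP_kx^k/(k+1)$. Hence its Jacobian is symmetric, and $u^*=-\phi\big(g^T\sum_{k\ge1}P_kx^k\big)$ near the origin.
\item[(iii)] \emph{Complexity.} For fixed $n$ and $m$, the computation takes $O(\bar k^{\,2n+1+\max(n,m)})$ arithmetic operations and square roots. This excludes the computation of $P_1$ and $T$, which does not depend on $\bar k$.
\item[(iv)] \emph{Conditioning.} In Algorithm~\ref{alg:two}, for every $k$, the number $\|M_k\|\|M_k^{-1}\|$ is at most $\alpha\|F_c\|$ if the coordinates are kept, and at most $2\|P_c\|\|TF_cT^{-1}\|$ if they are changed.
\end{enumerate}
\end{theorem}

\begin{proof}
The change of coordinates preserves A$_1$--A$_4$. It replaces $P_1$ by $T^{-1}P_1T^{-1}$ and $F_c$ by $\hat F_c=TF_cT^{-1}$, and
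\[
\hat F_c+\hat F_c^T=T^{-1}(P_cF_c+F_c^TP_c)T^{-1}=-P_c^{-1}.
\]
Lemma~\ref{lem:inv} therefore shows that both algorithms are well defined and gives (iv).

For (i) and (ii), let $h=P_1x+\sum_{k\ge2}\nabla W_{p_k}$ be a formal series with arbitrary $p_k$. By Lemma~\ref{lem:grad} its terms are $P_kx^k$ with $\vc P_k=K_k^Tp_k$, and Euler's identity gives $W_{p_k}=x^TP_kx^k/(k+1)$. The ARE says that $\HH(h)$ has no terms of degree at most two. For $k\ge2$ we have $h-h_k=O(\|x\|^k)$ and $2k\ge k+2$, so Taylor's formula gives
\[
\HH(h)=\HH(h_k)+(h-h_k)^T\big(f-g\,\phi(g^Th_k)\big)+O(\|x\|^{k+2}).
\]
Since $f-g\,\phi(g^Th_k)=F_cx+O(\|x\|^2)$, it follows from \eqref{eq:grad} that
\begin{equation}\label{eq:step}
[\HH(h)]_{k+1}=[\HH(h_k)]_{k+1}+M_kp_k .
\end{equation}
Thus $\HH(h)=O(\|x\|^{\bar k+2})$ if and only if $p_2,\dots,p_{\bar k}$ satisfy \eqref{eq:rec}, and \eqref{eq:rec} determines them uniquely. By Theorem~\ref{thm:exist}, the Taylor series of $\nabla V^*$ is a series of this form with zero residual. This proves (i) and (ii).

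For (iii), there are $N=O(\bar k^n)$ monomials of degree at most $\bar k+1$ in $x$, so a truncated product costs $O(N^2)$. Evaluating $\HH(h_k)$ takes $O(\bar k^m)$ products, because each monomial in the $m$ entries of $g^Th_k$ is an earlier monomial times one entry. Forming $M_k$ and solving \eqref{eq:rec} costs $O(N^3)$. There are fewer than $\bar k$ steps, and the substitution $x=T^{-1}z$ adds $O(N)$ products. The total is $O(\bar k^{m+1}N^2+\bar kN^3)$.
\end{proof}

\noindent\textbf{Remark.} The work remains polynomial if the series of $R$ is supplied instead of that of $\Psi$. Starting from $\phi=0$, each pass of $\phi\leftarrow\phi+R_1^{-1}(v-\rho(\phi))$ makes one more order of $\phi$ correct, and each pass is a truncated composition in $m$ variables.

\section{Convergence Analysis and Local Optimality}\label{sec:conv}

Theorem~\ref{thm:exist} was used above only to identify the formal solution with $\nabla V^*$. The two lemmas, identity \eqref{eq:step} and part (iv) are independent of it, and we now use them to prove it. One fact about the input penalty is needed.

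\begin{lemma}\label{lem:R}
Under A$_3$ there is $c>0$ such that $R(u)\ge c(\|u\|-1)$ for all $u$. Moreover, for $\|v\|<c$, the minimum of $R(u)+v^Tu$ equals $-\Psi(v)$ and is attained at $u=-\phi(v)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
The statement is invariant under linear changes of coordinates, so we may assume $\|M_k^{-1}\|\le\alpha$ for all $k$. Define $p_k$ by \eqref{eq:rec} for all $k\ge2$.

\emph{Convergence.} For a scalar series put $|s|_r=\sum_j\|[s]_j\|r^j$. The product of $a^Tx^i$ and $b^Tx^j$ has coefficient vector $K_{i,j}(a\otimes b)$, whose norm is at most $\|a\|\|b\|$ by Lemma~\ref{lem:grad}. Hence $|\cdot|_r$ is submultiplicative. Also $|x_i|_r=r$.

Regard $w\in\RR^n$ as an independent variable. By the ARE,
\[
E(x,w):=\HH(P_1x+w)-w^TF_cx=-\tfrac12w^TBw+\text{terms of degree at least three in }(x,w).
\]
The Taylor series of $E$ converges absolutely on a closed polydisc of some radius $r_0\le1$. Consequently there is a constant $C$ with this property: if $r\le r_0$, and $w(x)$ is a polynomial map with $w(0)=0$ whose entries satisfy $|w_i|_r\le r^{3/2}$, then
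\begin{equation}\label{eq:E}
|E(x,w(x))|_r\le Cr^3 .
\end{equation}
Indeed, each quadratic monomial in $w$ has norm at most $r^3$. Each monomial of degree $d\ge3$ in $(x,w)$ has norm at most $r^d\le r^3r_0^{d-3}$.

Fix $r\in(0,r_0]$ with $\alpha C\sqrt r\le1$, and put $\sigma_k=\sum_{2\le j<k}\|p_j\|r^j$. We show by induction that $\sigma_k\le r^{3/2}$, starting from $\sigma_2=0$. Let $w=h_k-P_1x$. Its entries have norm at most $\sigma_k$, because $\|\vc P_j\|=\|p_j\|$. The coefficient $[\HH(h_k)]_{j+1}$ is zero for $2\le j<k$ and is $-M_kp_k$ for $j=k$. Subtracting the coefficients of $w^TF_cx$, which are given by \eqref{eq:grad}, yields
\[
[E(x,w)]_{j+1}=-M_jp_j\qquad(2\le j\le k).
\]
By \eqref{eq:E}, $r\sigma_{k+1}\le\alpha|E(x,w)|_r\le\alpha Cr^3\le r^{5/2}$, which completes the induction.

Since $\|x^j\|=\|x\|^j$ also for complex $x$, the series $V=\frac12x^TP_1x+\sum_{k\ge2}W_{p_k}$ converges uniformly on the complex ball of radius $r$. So $V$ is analytic near $0$, and \eqref{eq:step} gives $\HH(\nabla V)=0$ there.

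\emph{Optimality.} Choose a closed ball $\mathcal B$ of radius $\delta$ about the origin on which $V$ and $Q$ are analytic, $\HH(\nabla V)=0$ and $\|g^T\nabla V\|<c$. By Lemma~\ref{lem:R}, along any trajectory in $\mathcal B$,
\begin{equation}\label{eq:verify}
Q(x)+R(u)+\tfrac{d}{dt}V(x)\ge0,
\end{equation}
with equality for $u=-\phi(g^T\nabla V)$. The closed loop of this feedback has linearization $F_c$. For small $x_0$ its trajectory therefore stays in $\mathcal B$ and decays exponentially, and its cost is $V(x_0)$.

Now take any input of finite cost. If its trajectory stays in $\mathcal B$, positivity of $Q$ gives times $t_j\to\infty$ with $x(t_j)\to0$. Integrating \eqref{eq:verify} up to $t_j$ shows that the cost is at least $V(x_0)$.

If the trajectory leaves $\mathcal B$ and $\|x_0\|<\delta/2$, it crosses the shell $\delta/2\le\|x\|\le\delta$. There $Q$ has a positive lower bound and $\|u\|\le1+R(u)/c$. Hence $\|\dot x\|\le C'(Q+R)$ on the shell, with $C'$ independent of the input. The cost is then at least $\delta/(2C')$, which exceeds $V(x_0)$ for small $x_0$. Thus $V=V^*$ near the origin.
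\end{proof}

\noindent\textbf{Remark.} Saturation is modeled by a convex penalty $R$ on a bounded convex set of inputs, as with $\phi=\tanh$. The conclusions of Lemma~\ref{lem:R} then follow directly from convexity, and the rest of the proof is unchanged.

\section{Examples and Limits of the Theorem}\label{sec:ex}

\subsection{The Change of Coordinates}

\citet{sa} observed numerically that $\|M_k^{-1}\|$ can grow if the coordinates are not changed. Testing on powers shows exactly when this happens.

\begin{proposition}\label{prop:sharp}
Let $F_c$ be Hurwitz. The condition numbers of the $M_k$ are bounded if and only if $F_c+F_c^T<0$. In that case $\|M_k^{-1}\|\to\alpha$ as $k\to\infty$.
\end{proposition}

\subsection{A Problem Without a Stabilizing Solution}\label{sec:a4}

The scalar problem $\dot x=u$, $Q=x^4$, $R=u^2/2$ satisfies A$_1$--A$_3$. Its ARE is $P_1^2=0$, so $F_c=0$ and every $M_k$ vanishes. Neither algorithm is defined.

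\subsection{A Convergent Series That Is Only Locally Optimal}

Take $\dot x=x+u$, $R=u^2/2$ and $Q=x^2(e^{-x^2}+\frac12e^{-2x^2})$. Then A$_1$--A$_4$ hold with $P_1=3$ and $F_c=-2$. Substitution shows that $h=x(2+e^{-x^2})$ solves $\HH(h)=0$. The computed series therefore converges everywhere, to $V=x^2+\frac12(1-e^{-x^2})$. However, the input $u=0$ has cost
\[
\tfrac12e^{-x_0^2}+\tfrac18e^{-2x_0^2}\le\tfrac58\qquad(x_0\ne0),
\]
so $V^*<V$ for $|x|\ge1$.

Theorem 4.1 of \citet{sa}, a separate result, identifies $V^*$ with the series on the whole region given by the directional radii of convergence. The example shows that A$_1$--A$_4$ do not suffice for this, and we do not claim it. Theorem~\ref{thm:main} concerns Taylor coefficients and is not affected.

\section{Conclusion}\label{sec:concl}

For analytic regulators satisfying A$_1$--A$_4$, the exactness, symmetry and conditioning of the recursion all come from Lemma~\ref{lem:grad}, and that lemma is verified on powers of a vector. Polynomial complexity in fixed dimensions is a count of monomials. The uniform bound on $M_k^{-1}$ also gives local convergence, so the argument needs only linear systems theory and elementary analysis. Deciding how far from the equilibrium the series remains optimal requires global information about the problem and is not addressed here.

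\appendix

\section{Proof of Lemma~\ref{lem:grad}}

\begin{proof}
The powers $y^d$, $y\in\RR^n$, span $\RR^{m_d}$, since a vector orthogonal to all of them is the coefficient vector of the zero polynomial. By \eqref{eq:kernel},
\[
(x^{i+j})^TK_{i,j}K_{i,j}^Ty^{i+j}=(x^Ty)^i(x^Ty)^j=(x^{i+j})^Ty^{i+j},
\]
so $K_{i,j}K_{i,j}^T=I$.

The first identity in \eqref{eq:grad} is linear in $p$, so we may take $p=y^{k+1}$. Then $\vc P=y^k\otimes y$, that is, $P=y(y^k)^T$. Hence $Px^k=(y^Tx)^ky$, which is the gradient of $W_p(x)=(y^Tx)^{k+1}/(k+1)$. Finally, for any $p$,
\[
(x^{k+1})^TM_kp=(x^k\otimes x)^T\vc(F_c^TP)=(F_cx)^TPx^k. \qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:inv}}

\begin{proof}
If $M_kp=0$, then by \eqref{eq:grad} the polynomial $W_p$ is constant along the solutions of $\dot x=F_cx$. They all tend to $0$, so $W_p=0$ and $p=0$. Since $K_k^T$ is an isometry, $\|M_k\|\le\|I\otimes F_c^T\|=\|F_c\|$. If $F_c+F_c^T<0$, then with $\xi=K_k^Tp$,
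\[
\|p\|\,\|M_kp\|\ge-p^TM_kp=-\xi^T(I\otimes F_c^T)\xi\ge\|\xi\|^2/\alpha=\|p\|^2/\alpha. \qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:R}}

\begin{proof}
Choose $c>0$ so that $\phi(v)$ is defined and has norm at most $1$ for $\|v\|\le c$. Given $u$, let $z$ minimize the coercive function $R(z)+c\|z-u\|$, as in Ekeland's variational principle. Minimality gives $\|\rho(z)\|\le c$, so $\|z\|=\|\phi(\rho(z))\|\le1$. Therefore
\[
R(u)\ge R(z)+c\|z-u\|\ge c(\|u\|-1).
\]
For $\|v\|<c$ the function $R(u)+v^Tu$ is thus coercive, and its minimum is at its only critical point, $\phi(-v)$. Since $R$ is even, $\phi(-v)=-\phi(v)$, and the value there is $-\Psi(v)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Let $\|y\|=1$, $a=F_c^Ty$ and $q=M_ky^{k+1}=K_k(y^k\otimes a)$. Then $\|y^{k+1}\|=1$ and $W_q(x)=(a^Tx)(y^Tx)^k/(k+1)$. By Lemma~\ref{lem:grad},
\[
\|q\|^2=(y^k\otimes a)^TK_k^Tq=a^T\nabla W_q(y)=\frac{\|a\|^2+k\,(y^TF_cy)^2}{k+1}.
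\]
If $F_c+F_c^T<0$, Lemma~\ref{lem:inv} bounds the condition numbers. Choosing $y$ with $y^TF_cy=-1/\alpha$ gives $\|q\|\to1/\alpha$, so $\|M_k^{-1}\|\to\alpha$.

Otherwise $y^TF_cy\ge0$ for some unit vector. Since $F_c$ has negative trace, there is also a unit vector $y_0$ with $y_0^TF_cy_0<0$. By continuity, $y^TF_cy=0$ for some unit $y$. The displayed formula, applied to $y$ and to $y_0$, gives $\|M_k^{-1}\|\ge\sqrt{k+1}/\|F_c\|$ and $\|M_k\|\ge|y_0^TF_cy_0|$. The condition numbers are therefore unbounded.
\end{proof}

\begin{thebibliography}{11}

\bibitem[Al'brekht(1961)]{albrekht}
E.~G. Al'brekht. On the optimal stabilization of nonlinear systems. \emph{J. Appl. Math. Mech.}, 25(5):1254--1266, 1961.

\bibitem[Beauzamy and D\'egot(1995)]{bd}
B.~Beauzamy and J.~D\'egot. Differential identities. \emph{Trans. Amer. Math. Soc.}, 347:2607--2619, 1995.

\bibitem[Borggaard and Zietsman(2020)]{bz}
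J.~Borggaard and L.~Zietsman. The quadratic-quadratic regulator problem: approximating feedback controls for quadratic-in-state nonlinear systems. In \emph{American Control Conference}, pages 818--823, 2020.

\bibitem[Breiten et~al.(2019)]{bkp}
T.~Breiten, K.~Kunisch, and L.~Pfeiffer. Taylor expansions of the value function associated with a bilinear optimal control problem. \emph{Ann. Inst. H. Poincar\'e C}, 36(5):1361--1399, 2019.

\bibitem[Corbin and Kramer(2024)]{ck24}
N.~A. Corbin and B.~Kramer. Computing solutions to the polynomial-polynomial regulator problem. arXiv:2410.22291, 2024.

\bibitem[Corbin and Kramer(2026)]{ck26}
N.~A. Corbin and B.~Kramer. Nonlinear feedback control in high dimensions using the polynomial-polynomial regulator. arXiv:2610.15942, 2026.

\bibitem[Elias et~al.(2026)]{esm}
P.~J. Elias, Q.~Sun, and N.~Motee. From Hamilton-Jacobi-Bellman to Riccati via Carleman: the scalar case. arXiv:2610.04873, 2026.

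\bibitem[Krener et~al.(2013)]{kah}
A.~J. Krener, C.~O. Aguilar, and T.~W. Hunt. Series solutions of HJB equations. In \emph{Mathematical System Theory: Festschrift in Honor of Uwe Helmke}, 2013.

\bibitem[Lukes(1969)]{lukes}
D.~L. Lukes. Optimal regulation of nonlinear dynamical systems. \emph{SIAM J. Control}, 7(1):75--100, 1969.

\bibitem[Reznick(1993)]{reznick}
B.~Reznick. An inequality for products of polynomials. \emph{Proc. Amer. Math. Soc.}, 117:1063--1073, 1993.

\bibitem[Sadegh and Almubarak(2020)]{sa}
N.~Sadegh and H.~Almubarak. Recursive analytic solution of nonlinear optimal regulators. arXiv:2006.15685, 2020.

\end{thebibliography}
\end{document}
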